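# Minimax Rates for Learning from Networked Examples via Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked examples are training examples that share underlying objects, as ratings share users and items. The best distribution-free guarantees we know of count such a sample as $\nu^*$ independent examples, where $\nu^*$ is the fractional matching number of the network. We show that the correct count is the reciprocal of an effective resistance $R$, which can be polynomially larger. For every network of fixed arity, at fixed VC dimension $d$ and confidence $\delta$, the minimax agnostic excess risk is of order $\sqrt R$. For examples built from two objects, the rate is $\sqrt{(d+\log(1/\delta))R}$ up to universal constants, provided that deleting a few objects cannot greatly increase the resistance. This sharp rate is attained by a new estimator, the value of a game in which two players reweight the two sides of the network.

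## 1. Introduction

A training example often involves several objects. A rating involves a user and an item, and an example in meta-learning involves a task and a sample. Examples that share an object are dependent. Taking objects as vertices and examples as edges gives a hypergraph, and the data are then called *networked examples* (Wang et al., 2017).

The number of edges overstates the value of such data. Many ratings by one user, for instance, say little about other users. One therefore looks for the *effective sample size*, the number of independent examples that would give the same accuracy. The question of this paper is: "what is the effective sample size of a given network, for the best possible learner?"

Our answer is related to an idea of Rezazadeh (2022) for PAC-Bayes meta-learning. That work controls two levels of sampling jointly, with one application of Markov's inequality. It then removes the unobserved intermediate loss by minimizing a sum of two squares. The second step is the law of resistors in series. An analogous inequality holds for the resistance of an arbitrary network, and we prove that this resistance determines the minimax rate.

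**Related Work.** One line of research gives all examples equal weight. Building on Janson (2004), Usunier et al. (2005) and Ralaivola et al. (2010) obtained the effective sample size $|E|/\chi^*$, where $\chi^*$ is the fractional chromatic number of the dependency graph. Wang et al. (2017) used nonnegative weights to raise this to $\nu^*$. Wang et al. (2018) studied weighted empirical risk minimization (ERM) under low-noise conditions. To our knowledge, it has remained open whether any learner can improve on $\nu^*$ in the agnostic setting, and what the minimax rate is.

A second line treats complete arrays, in which every tuple of objects is available (Davezies et al., 2021; Chiang et al., 2023; Coregliano & Malliaris, 2024). Appendix A adapts the symmetrization argument of the first two works.

Minimum-variance weights are classical (Aitken, 1935), and Wang et al. (2015) studied worst-case variance for networked averages. Electrical networks appear in the theory of block designs (Tjur, 1991). The signed weights in Section 7 resemble those of multi-index Monte Carlo (Haji-Ali et al., 2016).

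Small variance alone does not give the sharp rate. The tails of weighted U-statistics contain an operator-norm term (Giné et al., 2000), and median-of-means has a similar confidence dependence for degenerate kernels (Joly & Lugosi, 2016). Our estimator removes this term. Its analysis borrows reweighting as variance regularization (Namkoong & Duchi, 2017), Gaussian PAC-Bayes smoothing (Catoni & Giulini, 2017), and chaining of nonlinear mean estimators (Bartl & Mendelson, 2025).

**Contributions.** Write $t=d+\log(1/\delta)$.

- For every network of arity $k$, we bound the minimax excess risk between $c_k\min\{1,\sqrt{tR}\}$ and $C_kt^{k/2}\sqrt R$ (Section 3). Neither power of $t$ can be improved in general.
- We identify $1/\nu^*$, up to a factor depending on $k$, as the resistance obtained when negative weights are forbidden (Section 4).
- For $k=2$, we attain $C\sqrt{tR}$ on every network whose resistance is stable under the deletion of $\tilde O(t^2)$ vertices (Sections 5 and 6). This condition cannot be weakened to $o(t^2)$ deletions.
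- We exhibit networks on which the rate is $(\nu^*)^{-k/2}$, where the earlier guarantee is $(\nu^*)^{-1/2}$ (Section 7).

## 2. Notations, Definitions and Methods

The letters $c,C$ denote positive universal constants, and $c_k,C_k$ depend only on $k$. Their values may change between lines. The Euclidean norm is $\|\cdot\|$, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ for a random variable $U$. Function classes are countable, to avoid questions of measurability. Throughout, $d\ge1$, $\delta\le1/20$, and
$$\lambda=\log(1/\delta),\qquad t=d+\lambda .$$

### 2.1 Independent examples

An example is $Z=(X,Y)\sim P$ with $Y\in\{\pm1\}$. A classifier has risk $L(h)=P(h(X)\ne Y)$. Its *excess risk* relative to a class $\mathcal H$ is $L(h)-\inf_{\mathcal H}L$. For $n$ independent examples and VC dimension $d$, the optimal excess risk at confidence $1-\delta$ is of order $\min\{1,\sqrt{t/n}\}$.

### 2.2 Networked examples

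A *network* $G$ has disjoint finite parts $V_1,\dots,V_k$ and a set $E$ of edges, each containing one vertex from every part. A *face* is a nonempty subset $\tau$ of an edge. Its *type* is the set $T\subseteq[k]$ of parts that it meets. The face of $e$ with type $T$ is denoted by $e_T$.

Every face carries an independent latent variable $\xi_\tau$, uniform on $[0,1]$. A *source* is a measurable map $\psi$, and the examples are
$$Z_e=\psi\big((\xi_{e_T})_{\emptyset\ne T\subseteq[k]}\big),\qquad e\in E .$$
They have a common law $P$, and groups of examples with no common vertex are independent. The same formula defines examples on tuples of new vertices.

The *observed-feature model* of Wang et al. (2017) is a special case. There, each vertex has an independent feature, $X_e$ lists the features on $e$, and the labels are conditionally independent given the features.

A learner knows $G$ and $\mathcal H$, sees $(Z_e)_{e\in E}$, and may output any classifier. Let $\varepsilon^*(G,d,\delta)$ be the infimum of all $\varepsilon$ with the following property. Every class of VC dimension at most $d$ has a learner whose excess risk, for every source, is at most $\varepsilon$ with probability at least $1-\delta$.

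### 2.3 From the series law to networks

Rezazadeh (2022) eliminates an intermediate loss $b$ through
$$\frac{nm}{n+m}(a-c)^2\le n(a-b)^2+m(b-c)^2. \tag{1}$$
The left side is the least cost of dividing the gap $a-c$ between two levels. In a network, a gap must be divided among the faces of each edge, and edges share faces.

A *unit flow* is a vector $w\in\mathbb R^E$ with $\sum_ew_e=1$. Its entries may be negative. Define its loads, its energy, and the *resistance* of $G$ by
$$w_\tau=\sum_{e\supseteq\tau}w_e,\qquad \mathcal E(w)=\sum_\tau w_\tau^2,\qquad R=R(G)=\min_{w\text{ a unit flow}}\mathcal E(w).$$
A network without edges has $R=\infty$. Let $\Sigma$ be the matrix with entries $\Sigma_{ee'}=2^{|e\cap e'|}-1$.

**Lemma 2.1.** *We have $1/R=\mathbf 1^\top\Sigma^{-1}\mathbf 1$, and $w^*=R\,\Sigma^{-1}\mathbf 1$ is optimal. If $\sum_{\tau\subseteq e}\phi_\tau=\Delta$ for every edge $e$, then*
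$$\Delta^2/R\le\sum_\tau\phi_\tau^2, \tag{2}$$
*and equality is attainable.*

*Proof.* Let $A_{\tau e}=\mathbf 1\{\tau\subseteq e\}$, so that $\Sigma=A^\top A\succeq I$ and $\mathcal E(w)=w^\top\Sigma w$. Minimizing this form subject to $\mathbf 1^\top w=1$ gives the first claim. Next, $\Delta=\langle Aw^*,\phi\rangle$, so (2) is the Cauchy–Schwarz inequality. Equality holds for $\phi=\Delta Aw^*/R$. ∎

For $k=2$, join one terminal to every vertex of $V_1$ and another to every vertex of $V_2$. Make all these connections, and all edges of $G$, unit resistors. By Thomson's principle, $R$ is the effective resistance between the terminals. A negative weight is a current running from $V_2$ back to $V_1$.

Let $G-K$ be the network left after deleting a vertex set $K$ and its edges, and put
$$R^{[s]}(G)=\max_{|K|\le s}R(G-K).$$

## 3. General Minimax Bounds

**Theorem 3.1.** *For every network,*
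$$c_k\min\{1,\sqrt{tR}\}\;\le\;\varepsilon^*(G,d,\delta)\;\le\;C_k\,t^{k/2}\sqrt R .$$
*The upper bound is attained by minimizing $\sum_ew_e^*\mathbf 1\{h(X_e)\ne Y_e\}$ over $\mathcal H$. With $\lambda$ in place of $t$, the lower bound also holds in the observed-feature model.*

*Proof.* See Appendices A and B. ∎

For fixed $k,d,\delta$, the effective sample size in both models is therefore $\Theta(1/R)$. In particular, a sequence of networks permits agnostic learning of every VC class exactly when its resistances tend to zero.

At high confidence, a learner must also allow for a few vertices being uninformative.

**Theorem 3.2.** *For every network and every vertex set $K$,*
$$\varepsilon^*(G,d,\delta)\ge c_k\,\frac{\min\{1,\sqrt{\lambda R(G-K)}\}}{\prod_{i=1}^k\big(1+|K\cap V_i|/\lambda\big)} .$$

*Proof.* See Appendix B. ∎

## 4. Re-obtaining Existing Results

The number $\nu^*$ is the largest total mass of nonnegative edge weights whose vertex loads are at most one.

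**Proposition 4.1.** *The least energy of a nonnegative unit flow lies between $1/\nu^*$ and $(2^k-1)/\nu^*$.*

*Proof.* Normalize an optimal fractional matching to have mass one. The loads of each type sum to one and are at most $1/\nu^*$, which gives the upper bound.

By linear programming duality, there are $y_v\in[0,1]$ with $\sum_vy_v=\nu^*$ and $\sum_{v\in e}y_v\ge1$ for all $e$. Every nonnegative unit flow then satisfies $1\le\sum_vy_vw_v\le\sqrt{\nu^*\mathcal E(w)}$. ∎

Theorem 3.1 thus recovers the rate $(\nu^*)^{-1/2}$ at fixed $k$ and $t$. Any substantial reduction in energy requires negative weights. The table lists some cases, where a single classifier is learned for all tasks. The first three rows follow from symmetry and the series and parallel laws.

| Network | $\nu^*$ | $1/R$ |
|---|---|---|
| $n$ independent examples, $k=1$ | $n$ | $n$ |
| $N$ tasks with $M_1,\dots,M_N$ samples | $N$ | $\sum_iM_i/(M_i+2)$ |
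| Complete $N\times M$ array | $\min\{N,M\}$ | $(1/N+1/M+1/(NM))^{-1}$ |
| $m$ hubs per part (Section 7) | at most $km$ | $\Theta_k(m^k)$ |

## 5. Sharp Bounds for Bipartite Networks

Let $k=2$ and fix a unit flow $w$. A weighted average can contain the product of a fluctuation on $V_1$ and a fluctuation on $V_2$. Such a product has exponential rather than Gaussian tails, which accounts for the factor $t$ in Theorem 3.1.

To cancel the product, we let one player reweight $V_1$ to lower the average and another reweight $V_2$ to raise it. For $x\ge1$, define
$$\hat\mu_x(f)=\min_{\|a\|\le3\sqrt x}\ \max_{\|b\|\le3\sqrt x}\ \sum_{uv\in E}w_{uv}(1+a_u)(1+b_v)f(Z_{uv}), \tag{3}$$
where $a\in\mathbb R^{V_1}$ and $b\in\mathbb R^{V_2}$. The first player can prevent overestimation, and the second can prevent underestimation. By the minimax theorem, the value of the game has both guarantees.

The energy at a vertex is $\mathcal E_v(w)=w_v^2+\sum_{e\ni v}w_e^2$.

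**Theorem 5.1.** *Suppose that $\mathcal E(w)\le sr^2$ and $\max_v\mathcal E_v(w)\le r^2$, where $s$ is a positive integer. Let $|f|\le1$, $Pf^2\le\sigma^2$ and $x\ge\max\{1,\log s\}$. With probability at least $1-C\mathrm e^{-x}$,*
$$|\hat\mu_x(f)-Pf|\le Cr\big(\sigma\sqrt{sx}+x^{3/2}\big).$$

*Proof.* See Appendix C. ∎

**Theorem 5.2.** *Let $s=\lceil t^2\log^5t\rceil$. For every bipartite network,*
$$\varepsilon^*(G,d,\delta)\le C\sqrt{t\,R^{[3s]}(G)} .$$

*Proof.* See Appendix D. ∎

**Corollary 5.3.** *If a bipartite network with at least one edge satisfies $R^{[3s]}\le CR$, then*
$$\varepsilon^*(G,d,\delta)=\Theta\Big(\sqrt{\big(d+\log(1/\delta)\big)R}\Big).$$
*The condition holds whenever the maximum degree $D$ satisfies $6s(D+1)\le1/R$.*

*Proof.* Since $R^{[3s]}$ is finite, a maximal matching has more than $3s/2$ edges. Hence $tR\le1$ by Proposition 4.1, and Theorems 3.1 and 5.2 give the rate.

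For the last claim, $1/R$ is the least sum of squared voltage drops when the terminals have voltages $1$ and $0$. The optimal voltages for $G-K$ lie in $[0,1]$. Extending them by zero on $K$ gives $1/R(G)\le1/R(G-K)+|K|(D+1)$. Thus $R^{[3s]}\le2R$. ∎

## 6. Learning Algorithm

The following learner attains Theorem 5.2 when $R^{[3s]}<\infty$. Let $\mathcal F$ be the class of zero-one losses of $\mathcal H$, and let $J=\lceil\log_2(\sqrt t\log t)\rceil$.

1. Choose a matching with $s$ edges, and let $P_s$ be the empirical law of its examples. Delete its vertices to obtain $G'$.
2. Choose a unit flow $w$ on $G'$ minimizing $\mathcal E(w)+s\max_v\mathcal E_v(w)$.
3. For $0\le j\le J$, choose a smallest $2^{-j}$-net of $\mathcal F$ in $L^2(P_s)$. Let $\pi_jf$ be a nearest net point to $f$, with fixed tie-breaking, and put $\pi_{-1}f=0$.
4. Set $x_j=C(j+1)t$, with $C$ sufficiently large. Output a classifier whose loss minimizes
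$$\hat L(f)=\sum_{j=0}^J\hat\mu_{x_j}(\pi_jf-\pi_{j-1}f)+\sum_{e\in E(G')}w_e\,(f-\pi_Jf)(Z_e).$$

Step 2 and each game (3) are convex problems. As with ordinary ERM, the operations over $\mathcal H$ need not be efficient.

## 7. Examples

Given $m_1,\dots,m_k$, put $n=\prod_im_i$. In the *hub network*, part $i$ has $m_i$ hubs and $n$ ordinary vertices. The edges are all tuples containing a hub. For $k=2$, a few users rate every item, and a few items are rated by every user. The hubs cover all edges, so $\nu^*\le\sum_im_i$.

Let $p_i$ and $q_i$ be the uniform probability vectors on the ordinary vertices and on the hubs of part $i$. Set
$$w=\bigotimes_ip_i-\bigotimes_i(p_i-q_i).$$
This vector has mass one and vanishes on tuples without hubs. For $T\ne[k]$, its loads are $\bigotimes_{i\in T}p_i$. Hence
$$\frac1{2n}\le\frac1{|V_1|}\le R\le\frac{2^k}n+\prod_i\Big(\frac1n+\frac1{m_i}\Big)\le\frac{C_k}n .$$
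The same construction shows that $R\le C_k/n$ still holds after deleting at most half of each group of vertices.

**A polynomial improvement.** If all $m_i=m$, the rate at fixed $t$ is $m^{-k/2}$, while $\nu^*$ gives only $m^{-1/2}$. For $k=2$ and $m\ge6s$, Corollary 5.3 gives $\Theta(\sqrt t/m)$ in place of $\sqrt{t/m}$.

**Both powers of $t$ are needed.** A matching attains the lower bound of Theorem 3.1. For the upper bound, take $d=1$, $m_1=\dots=m_{k-1}=\lceil\lambda\rceil$ and $m_k\ge\lambda$. Let $K$ be the hubs of the first $k-1$ parts. Every remaining edge uses a hub of part $k$, so $R(G-K)\ge1/m_k$. Theorem 3.2 gives
$$\varepsilon^*\ge c_k\sqrt{\lambda/m_k}\ge c_kt^{k/2}\sqrt R .$$

**Quadratically many deletions are needed.** Take $k=2$, $d=1$ and $\lambda\le m_1\le m_2$. Then $R^{[m_1/2]}\le C/(m_1m_2)$. With $K$ the hubs of $V_1$, Theorem 3.2 gives
$$\varepsilon^*\ge c\,\frac{\lambda}{m_1}\sqrt{\frac\lambda{m_2}}\ge c\,\frac{t}{\sqrt{m_1}}\sqrt{tR^{[m_1/2]}} .$$
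Theorem 5.2 therefore fails if $3s$ is replaced by any $o(t^2)$.

## 8. Conclusion

A network of examples is worth $\Theta(1/R)$ independent examples at fixed arity, dimension and confidence. For bipartite networks that are stable under a few deletions, this holds with universal constants for all $d$ and $\delta$.

Two finer questions remain. For $k\ge3$, and for unstable bipartite networks, we have not determined the dependence on $t$ for each individual network. Also, the factor $\sqrt d$ in our lower bound uses unobserved latent variables, so the dependence on $d$ may be smaller in the observed-feature model.

## References

- Aitken (1935). On least squares and linear combination of observations. *Proc. Roy. Soc. Edinburgh*.
- Bartl, Mendelson (2025). Uniform mean estimation via generic chaining. Preprint.
- Bonami (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*.
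- Boucheron, Bousquet, Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
- Catoni, Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint.
- Chiang, Kato, Sasaki (2023). Inference for high-dimensional exchangeable arrays. *JASA*.
- Coregliano, Malliaris (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.
- Davezies, D'Haultfœuille, Guyonvarch (2021). Empirical process results for exchangeable arrays. *Ann. Statist.*
- Giné, Latała, Zinn (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*.
- Haji-Ali, Nobile, Tempone (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
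- Janson (2004). Large deviations for sums of partly dependent random variables. *Random Struct. Algorithms*.
- Joly, Lugosi (2016). Robust estimation of U-statistics. *Stochastic Process. Appl.*
- Namkoong, Duchi (2017). Variance-based regularization with convex objectives. *NeurIPS*.
- Ralaivola, Szafranski, Stempfel (2010). Chromatic PAC-Bayes bounds for non-IID data. *JMLR*.
- Rezazadeh (2022). A general framework for PAC-Bayes bounds for meta-learning. arXiv preprint.
- Tjur (1991). Block designs and electrical networks. *Ann. Statist.*
- Usunier, Amini, Gallinari (2005). Generalization error bounds for classifiers trained with interdependent data. *NeurIPS*.
- Wang, Pelekis, Ramon (2015). U-statistics on network-structured data with kernels of degree larger than one. *Workshop on Statistically Sound Data Mining*.
- Wang, Guo, Ramon (2017). Learning from networked examples. *ALT*.
- Wang, Wang, Liu, Pu (2018). On the ERM principle with networked data. *AAAI*.

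## A. Proof of the Upper Bound in Theorem 3.1

We prove a localized inequality, which is also used in Appendix D. Let $\mathcal G$ be a subclass of $\mathcal F$ or of $\mathcal F-\mathcal F$. Complete each face $\tau$ to a full tuple $\bar\tau$ by adding new vertices used for that face only. With sums over faces of type $T$, define
$$W_T^2=\sum_\tau w_\tau^2,\qquad D_T^2=\sup_{g\in\mathcal G}\sum_\tau w_\tau^2\,g(Z_{\bar\tau})^2 .$$

**Lemma A.1.** *For every unit flow $w$ and every $\eta\in(0,1]$,*
$$\Big\|\sup_{g\in\mathcal G}\Big|\sum_ew_eg(Z_e)-Pg\Big|\Big\|_t\le C_k\big(t\log(3/\eta)\big)^{k/2}\sum_T\big(\|D_T\|_t+\eta W_T\big).$$

*Proof.* **Decomposition.** For $\tau\subseteq e$, let $m_g(\tau)$ be the conditional mean of $g(Z_e)$ given the latent variables on subsets of $\tau$. It does not depend on $e$, and $m_g(\emptyset)=Pg$. Put
$$g_\tau=\sum_{\tau'\subseteq\tau}(-1)^{|\tau\setminus\tau'|}m_g(\tau'),$$
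where the sum includes $\tau'=\emptyset$. Möbius inversion gives $\sum_ew_eg(Z_e)-Pg=\sum_\tau w_\tau g_\tau$. We bound the contribution of one type $T$.

**Symmetrization.** Give each vertex in the parts $T$ a new twin. For $I\subseteq T$, obtain $\bar\tau^I$ from $\bar\tau$ by replacing its vertices in the parts $T\setminus I$ with their twins. Let
$$\tilde g_\tau=\sum_{I\subseteq T}(-1)^{|T\setminus I|}g(Z_{\bar\tau^I}).$$
Its conditional mean given the original latent variables is $g_\tau$. Exchanging a vertex $v$ with its twin preserves the joint law and negates $\tilde g_\tau$ for every $\tau\ni v$.

Take independent uniform signs $\epsilon_v$ and put $\epsilon_\tau=\prod_{v\in\tau}\epsilon_v$. For each $I$, the family $(Z_{\bar\tau^I})_\tau$ has the law of $(Z_{\bar\tau})_\tau$. Jensen's inequality, the exchange symmetry and the triangle inequality give
$$\Big\|\sup_g\Big|\sum_\tau w_\tau g_\tau\Big|\Big\|_t\le2^k\big\|\sup_g|U(g)|\big\|_t,\qquad U(g)=\sum_\tau w_\tau\epsilon_\tau g(Z_{\bar\tau}).$$

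**Chaining.** Assume $W_T>0$ and condition on the examples. Let $Q$ put mass $w_\tau^2/W_T^2$ at $Z_{\bar\tau}$. Then $\|U(g)\|_2=W_T\|g\|_{L^2(Q)}$. For any $N$ functions, Lemma E.1(b) with $q=t+\log N$ gives
$$\big\|\max_i|U(g_i)|\big\|_t\le\mathrm e\,(t+\log N)^{k/2}\max_i\|U(g_i)\|_2 .$$
Chain along nets of radii $\eta2^{-l}$, $l\ge0$, from Lemma E.1(a). The first net contributes at most $C_k(t\log(3/\eta))^{k/2}D_T$. The increments at level $l$ contribute at most $C_k(t\log(3\cdot2^l/\eta))^{k/2}\eta2^{-l}W_T$. Sum over $l$ and take the $L^t$ norm over the examples. ∎

Now take $\mathcal G=\mathcal F$, $w=w^*$ and $\eta=1$. Then $D_T\le W_T\le\sqrt R$. By Markov's inequality, all weighted empirical risks are within $C_kt^{k/2}\sqrt R$ of the true risks with probability at least $1-\mathrm e^{-t}\ge1-\delta$. The excess risk of their minimizer is at most twice this. ∎

## B. Proof of the Lower Bounds

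Attach independent standard Gaussians $g_\tau$ to the faces, and put
$$U_e=\theta+\sum_{\tau\subseteq e}g_\tau,\qquad\kappa^2=2^k-1 .$$
Then $U\sim N(\theta\mathbf 1,\Sigma)$ and $U_e\sim N(\theta,\kappa^2)$. By (2), the least relative entropy at which shifts of the latent Gaussians can imitate a shift $\theta$ is $\theta^2/(2R)$. Correspondingly, the Gaussian density and Lemma 2.1 show that
$$\langle w^*,U\rangle\sim N(\theta,R)\quad\text{is sufficient for }\theta. \tag{4}$$

### B.1 Proof of Theorem 3.2

Let the instance space be one point, and let $\mathcal H$ consist of the two constants. Make each vertex of $V_i$ independently *active* with probability
$$\alpha_i=\tfrac12\min\Big\{1,\frac{\lambda}{4k|K\cap V_i|}\Big\}.$$
Set $Y_e=\operatorname{sign}U_e$ if all vertices of $e$ are active. Otherwise let $Y_e$ be an independent uniform sign. Choose $\theta=\pm\theta_0$ uniformly, where $\theta_0=\min\{1,\frac12\sqrt{\lambda R(G-K)}\}$. The wrong constant has excess risk
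$$|\mathbb E_\theta Y|\ge c_k\theta_0\prod_i\alpha_i,$$
which is at least the claimed bound.

All vertices of $K$ are inactive with probability at least $\prod_i\exp(-2\alpha_i|K\cap V_i|)\ge\delta^{1/4}$. On that event, the data are a randomized function of $(U_e)_{e\in E(G-K)}$, and the function does not depend on $\theta$.

By (4) for $G-K$, every test of the sign of $\theta$ then errs with probability at least $\Pr(N(0,1)\ge\sqrt\lambda/2)$. By Lemma E.2 this is at least $\delta^{1/4}/4$. The overall error probability is at least $\sqrt\delta/4>\delta$. ∎

### B.2 Dependence on the dimension

Use $d$ independent coordinates in the Gaussian construction. Let $\omega$ be uniform on $\{\pm1\}^d$, and set
$$u=\omega/\sqrt d,\qquad\theta=\beta\kappa u,\qquad\beta=c_k\min\{1,\sqrt{dR}\}.$$
Let the $Y_e$ be independent uniform signs, and put $X_e=Y_eU_e$. The class $\{\operatorname{sign}\langle\omega',\cdot\rangle:\omega'\in\{\pm1\}^d\}$ has VC dimension at most $d$.

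For a classifier $h$ and $g\sim N(0,I_d)$, let $m_h=\sqrt{\pi/2}\,\mathbb E[h(\kappa g)g]$. Then $\|m_h\|\le1$, and $m_h=u$ for $h=\operatorname{sign}\langle\omega,\cdot\rangle$. Uniformly in $h$,
$$1-2L(h)=\mathbb E\big[h(\kappa g)\,\mathrm e^{-\beta^2/2}\sinh(\beta\langle u,g\rangle)\big]=\beta\sqrt{2/\pi}\,\langle u,m_h\rangle+O(\beta^3).$$
The excess risk of $h$ is therefore at least $\beta(1-\langle u,m_h\rangle)/\sqrt{2\pi}-C\beta^3$.

By (4), the information about $\omega$ is contained in independent variables $S_j\sim N(\alpha\omega_j,1)$, where $\alpha=\beta\kappa/\sqrt{dR}\le1/4$ for small $c_k$. The posterior mean of $\omega_j$ is $\tanh(\alpha S_j)$. Its second moment is at most $\alpha^2(1+\alpha^2)<1/9$.

Hence every learner satisfies $\mathbb E\langle u,m_{\hat h}\rangle\le1/3$. Markov's inequality for $1+\langle u,m_{\hat h}\rangle$ shows that $\langle u,m_{\hat h}\rangle\le2/3$ with probability at least $1/5>\delta$. On this event the excess risk is at least $c\beta$, if $c_k$ is small enough. Together with Theorem 3.2 for $K=\emptyset$, this proves the lower bound of Theorem 3.1. ∎

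### B.3 Observed features

Let the features be uniform on $[n]$, and let $\mathcal H$ consist of the two constants. Choose $\theta=\pm\min\{1,\frac12\sqrt{\lambda R}\}$ uniformly. Run the scalar Gaussian construction once on the complete array $[n]^k$, and label each instance $z$ by $\operatorname{sign}U_z$. This defines a prior over sources in the observed-feature model. Let $\mu_\theta=\mathbb E_\theta\operatorname{sign}U_z$, so that $|\mu_\theta|\ge c_k|\theta|$.

Let $n\to\infty$ with $G$ fixed. With probability $1-o(1)$, the sampled features are distinct. Given such features, the labels have the law of $(\operatorname{sign}U_e)_{e\in E}$. As in B.1, every test of the sign of $\theta$ errs with probability at least $\delta^{1/4}/4-o(1)$, and $\delta^{1/4}/4>\delta$.

All but an $o(1)$ fraction of instances use no sampled feature. Given $\theta$ and the data, their labels have mean $\mu_\theta$, and two such labels are independent unless the instances share a coordinate. By Chebyshev's inequality, uniformly over learners,
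$$1-2L(\hat h)=\mu_\theta\bar h+o_P(1),\qquad\bar h=n^{-k}\sum_z\hat h(z).$$
The best constant has $1-2L=|\mu_\theta|+o_P(1)$. Whenever the test $\operatorname{sign}\bar h$ errs, the excess risk is thus at least $|\mu_\theta|/2-o_P(1)$. For large $n$, every learner therefore has a source on which its excess risk exceeds $|\mu_\theta|/4$ with probability greater than $\delta$. ∎

## C. Proof of Theorem 5.1

Put $\rho=3\sqrt x$. Let $M_{uv}=w_{uv}f(Z_{uv})$, with zero entries on non-edges. By the minimax theorem,
$$\hat\mu_x(f)=\max_{\|b\|\le\rho}\Big[\mathbf 1^\top M(\mathbf 1+b)-\rho\|M(\mathbf 1+b)\|\Big].$$
It suffices to bound $\hat\mu_x(f)-Pf$ from above. The other direction follows by exchanging the two parts and replacing $f$ with $-f$.

For $v\in V_2$, let $\zeta_v=\mathbb E[f(Z_{uv})\mid\xi_v]$. These variables are independent and bounded by one, with mean $Pf$ and second moment at most $\sigma^2$. Define $\bar M_{uv}=w_{uv}\zeta_v$ and
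$$\Gamma(b)=\mathbf 1^\top(M-\bar M)(\mathbf 1+b)-\rho\|M(\mathbf 1+b)\| .$$
Since $\sum_{v\in V_2}w_v=1$,
$$\hat\mu_x(f)-Pf\le\max_{\|b\|\le\rho}\Gamma(b)+\sum_{v\in V_2}w_v(\zeta_v-Pf)+\rho\Big(\sum_{v\in V_2}w_v^2\zeta_v^2\Big)^{1/2}. \tag{5}$$
By Lemma E.1(d), the last two terms total at most $Cr(\sigma\sqrt{sx}+x)$ with probability at least $1-2\mathrm e^{-x}$. It remains to bound the maximum.

**Step 1: a random reweighting.** Let $\gamma\sim N(0,9I)$ on $\mathbb R^{V_2}$, independent of the latent variables. We claim that, for some $\Lambda=Crx^{3/2}$,
$$\Pr(\Gamma(\gamma)>\Lambda)\le C\mathrm e^{-2x}. \tag{6}$$

Write $S=M(\mathbf 1+\gamma)$ and $r_u^2=\mathcal E_u(w)$, and ignore rows with $r_u=0$. Given $\xi_u$, the summands of
$$S_u=\sum_vw_{uv}f(Z_{uv})(1+\gamma_v)$$
are independent, with sub-Gaussian norms at most $C|w_{uv}|$. Their means add up to $w_u\mathbb E[f(Z_{uv})\mid\xi_u]$, whose absolute value is at most $r_u$. Hence
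$$\Pr(|S_u|>y)\le2\exp\big(-y^2/(Cr_u^2)\big).$$

Take $B=Cr\sqrt x$ with $C$ large, and put $S'_u=S_u\mathbf 1\{|S_u|\le B\}$. Since $r_u\le r$ and $x\ge1$,
$$\Pr(S_u\ne S_u')\le\mathrm e^{-6x}(r_u/r)^4,\qquad\mathbb E|S_u-S'_u|\le Cr\,\mathrm e^{-3x}(r_u/r)^2 .$$
The second bound follows from the first by Cauchy–Schwarz. Also, $\sum_{u\in V_1}(r_u/r)^2\le s\le\mathrm e^x$.

Let $\mathbb E'$ denote expectation given $\gamma$ and $(\xi_v)_{v\in V_2}$. The preceding bounds show that, outside an event of probability $C\mathrm e^{-2x}$,
$$S=S'\qquad\text{and}\qquad\sum_u\mathbb E'|S_u-S'_u|\le r. \tag{7}$$

Under this conditioning, the $S'_u$ are independent and bounded by $B$. Let $V=\sum_u\mathbb E'(S'_u)^2$. By Lemma E.1(d), with conditional probability at least $1-2\mathrm e^{-2x}$,
$$\sum_u(S'_u-\mathbb E'S'_u)\le2\sqrt{xV}+CBx,\qquad V\le2\|S'\|^2+CB^2x .$$
Since $2\sqrt2<3$, these imply $\sum_u(S'_u-\mathbb E'S'_u)-\rho\|S'\|\le CBx$. Finally, $\Gamma(\gamma)=\sum_u(S_u-\mathbb E'S_u)-\rho\|S\|$, so (7) gives (6).

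**Step 2: all reweightings.** The probability in (6) is over both parts of the network and over $\gamma$. One application of Markov's inequality shows that, with probability at least $1-C\mathrm e^{-x}$ over the latent variables,
$$\Pr\nolimits_\gamma(\Gamma(\gamma)>\Lambda)<\mathrm e^{-x}/16. \tag{8}$$
Fix such an outcome and any $b$ with $\|b\|\le\rho$. By the triangle inequality,
$$\Gamma(b+\gamma)\ge\Gamma(b)+\mathbf 1^\top(M-\bar M)\gamma-\rho\|M\gamma\| .$$
The middle term is nonnegative with probability at least $1/2$. Also, $\|M\gamma\|\le6\|M\|_F$ with probability at least $3/4$, where $\|\cdot\|_F$ is the Frobenius norm.

If $\Gamma(b)>\Lambda+6\rho\|M\|_F$, it follows that $\Pr_\gamma(\Gamma(b+\gamma)>\Lambda)\ge1/4$. Since $\|b\|^2/9\le x$, Lemma E.2 then contradicts (8). Therefore
$$\max_{\|b\|\le\rho}\Gamma(b)\le\Lambda+6\rho\|M\|_F. \tag{9}$$

**Step 3: the Frobenius norm.** The weights $w_e^2/r^2$ have vertex loads at most one and total mass at most $s$. By Lemma E.3,
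$$\mathbb E\exp(\|M\|_F^2/r^2)\le(P\mathrm e^{f^2})^s\le\exp(2\sigma^2s).$$
Thus $\|M\|_F^2\le r^2(2\sigma^2s+x)$ with probability at least $1-\mathrm e^{-x}$. Substituting this into (9) and (5) proves the theorem. ∎

## D. Proof of Theorem 5.2

Write $\bar R=R^{[3s]}(G)$, and assume it is finite. A maximal matching covers every edge, so it has more than $3s/2$ edges. Step 1 of the algorithm is therefore possible. The reserved examples are i.i.d. and independent of those on $G'$, and $R^{[s]}(G')\le\bar R$.

**The flow.** Let $p$ be a probability vector on the vertices of $G'$. The set $K=\{v:p_v>1/s\}$ has fewer than $s$ elements. The optimal flow on $G'-K$ satisfies
$$\mathcal E(w)+s\sum_vp_v\mathcal E_v(w)\le\mathcal E(w)+\sum_v\mathcal E_v(w)\le3\bar R .$$
The left side is convex and coercive in $w$, and affine in $p$. By the minimax theorem, the flow chosen in Step 2 satisfies $\mathcal E(w)+s\max_v\mathcal E_v(w)\le3\bar R$. Theorem 5.1 thus applies with $r^2=3\bar R/s$.

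**The nets.** The choices of $s$ and $J$ give $t\log(2s)/s\le C4^{-J}$. By Lemma E.1(c), with probability at least $1-\delta/3$,
$$P(f-f')^2\le2P_s(f-f')^2+C4^{-J}\qquad\text{for all }f,f'\in\mathcal F .$$
Condition on reserved examples with this property. The nets are now fixed, and
$$P(\pi_jf-\pi_{j-1}f)^2\le C4^{-j},\qquad P(f-\pi_Jf)^2\le C4^{-J}.$$

**The increments.** At level $j$ there are at most $\exp(Cd(j+1))$ increments. With a sufficiently large constant in $x_j$, we have $x_j\ge\log s$, and a union bound makes Theorem 5.1 hold for all increments with probability at least $1-\delta/3$. For every $f$, their total error is then at most
$$Cr\sum_{j=0}^J\Big(2^{-j}\sqrt{s(j+1)t}+\big((j+1)t\big)^{3/2}\Big)\le Cr\big(\sqrt{st}+t^{3/2}\log^{5/2}t\big)\le Cr\sqrt{st}.$$

**The remainder.** Apply Lemma A.1 to $\mathcal G=\{f-\pi_Jf:f\in\mathcal F\}$ with $\eta=2^{-J}$. For each type $T$, the weights $w_\tau^2/r^2$ on the tuples $\bar\tau$ satisfy the assumptions of Lemma E.3. That lemma, followed by integration of the tail in Lemma E.1(c), gives
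$$\|D_T^2\|_t\le Cr^2\big(s4^{-J}+t\log(2s)\big)\le Cr^2s4^{-J}.$$
Also, $W_T\le r\sqrt s$. The uniform error of the remainder therefore has $L^t$ norm at most
$$Ct(\log t)\,2^{-J}r\sqrt s\le Cr\sqrt{st}.$$
By Markov's inequality, this error is at most $Cr\sqrt{st}$ with probability at least $1-\delta/3$.

Altogether, $\sup_f|\hat L(f)-Pf|\le C\sqrt{t\bar R}$ with probability at least $1-\delta$. The excess risk is at most twice this. ∎

## E. General Lemmas

**Lemma E.1 (standard facts).** *Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with VC dimension at most $d$.*

*(a) (Haussler, 1995.) For every probability measure $Q$ and $\eta\in(0,1]$, every subclass of $\mathcal F$ or of $\mathcal F-\mathcal F$ has an $\eta$-net in $L^2(Q)$ of size at most $(3/\eta)^{Cd}$.*

*(b) (Bonami, 1970.) A polynomial $U$ of degree at most $k$ in independent uniform signs satisfies $\|U\|_q\le q^{k/2}\|U\|_2$ for $q\ge2$.*

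*(c) (Relative VC bounds; see Boucheron et al., 2005.) Let $P_s$ be the empirical law of $s$ i.i.d. examples. With probability at least $1-\mathrm e^{-x}$, every $g\in\mathcal F-\mathcal F$ satisfies*
$$Pg^2\le2P_sg^2+C\big(d\log(2s)+x\big)/s,$$
*and the same inequality with $P$ and $P_s$ exchanged.*

*(d) (Bernstein's inequality.) Let $U_i$ be independent with $|U_i|\le B$, and let $V=\sum_i\mathbb EU_i^2$. Each of the following holds with probability at least $1-\mathrm e^{-x}$:*
$$\sum_i(U_i-\mathbb EU_i)\le\sqrt{2Vx}+CBx,\qquad\sum_iU_i^2\le2V+CB^2x,\qquad V\le2\sum_iU_i^2+CB^2x .$$

**Lemma E.2.** *If $\gamma\sim N(0,\sigma^2I)$, then for every measurable set $A$ and vector $b$,*
$$\Pr(\gamma\in A)\ge\exp(-\|b\|^2/\sigma^2)\,\Pr(\gamma+b\in A)^2 .$$

*Proof.* The likelihood ratio of $\gamma+b$ with respect to $\gamma$ has second moment $\exp(\|b\|^2/\sigma^2)$. Apply Cauchy–Schwarz. ∎

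The last lemma is a form of the decomposition into independent sets used by Janson (2004).

**Lemma E.3.** *On a bipartite network, let $q_e\ge0$ have vertex loads at most one and total mass at most an integer $s$. Let $\mathcal G$ be a class of nonnegative functions, and let $Z_1,\dots,Z_s$ be i.i.d. with law $P$. For every convex nondecreasing $\varphi$,*
$$\mathbb E\,\varphi\Big(\sup_{g\in\mathcal G}\sum_eq_eg(Z_e)\Big)\le\mathbb E\,\varphi\Big(\sup_{g\in\mathcal G}\sum_{i=1}^sg(Z_i)\Big).$$

*Proof.* The constraints on $q$ describe a network-flow polytope with integer capacities. Hence $q$ is a convex combination of matchings with at most $s$ edges. The examples along a matching are i.i.d. Apply Jensen's inequality, and then add independent examples to bring each matching to size $s$. ∎
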